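# Parameter estimation with a known error law: Gaussian accuracy from polylogarithmically many measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a parameter $\theta\in\mathbb R^q$ from $N$ measurements with i.i.d. additive errors. The error law is known, has zero mean and covariance at most the identity, and is otherwise arbitrary. We prove that $O(\log^{11}(q/\epsilon))$ measurements can be converted, by a randomized map that does not depend on $\theta$, into one vector whose law is within total variation distance $\epsilon$ of $\mathcal N(\theta,I)$. Every Gaussian guarantee on a bounded loss or on an error at risk therefore carries over, up to an additive $\epsilon$ in the risk and a polylogarithmic factor in the number of measurements. A nearly logarithmic number of measurements can be necessary. We also show that, for $N\ge C\eta^{-6}\log^{23}(2q/\eta)$, a single estimator has expected error within a factor $1+\eta$ of the Gaussian minimax value in every norm. The constructions depend on the error law and are not claimed to be computationally efficient.

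*Keywords:* Random uncertainty; Error at risk; Heavy tails; Comparison of experiments; Optimal transport

## 1. Introduction

Consider the problem of estimating a vector $\theta\in\mathbb R^q$ from measurements $y_j=\theta+\delta_j$, $j=1,\dots,N$, whose errors are i.i.d. with zero mean and identity covariance. For Gaussian errors the data reduce to one observation with law $\mathcal N(\theta,I/N)$. Much of estimation theory, under constraints, priors and general losses, is developed for this model.

Calafiore, Topcu and El Ghaoui [5] asked what can be guaranteed from the first two moments alone. They studied the worst-case expectation and value at risk of $\ell_1$ and $\ell_2$ residuals. For a centered residual, their formulas put the worst-case expectation within a constant factor of the Gaussian one. Other norms behave differently: $\mathrm E\|\delta\|_\infty$ can equal $\sqrt q$, while its Gaussian value is of order $\sqrt{\log q}$. This raises the question of how many independent measurements are needed before no error law is appreciably worse than the Gaussian law, whatever the criterion.

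Gaussian errors are least favorable for the Cramér–Rao bound [19], and for mutual information when the input is Gaussian [11]. Comparisons valid for all criteria belong to Le Cam's theory [15], which gives Gaussian approximations in fixed dimension and for regression with independent scalar errors [12]. Non-asymptotic conversions for particular scalar laws are constructed in [16]. With arbitrary dependence among the coordinates, the central limit theorem does not help until $N$ is nearly as large as $q$; see Section 5.1.

For unknown error laws and general norms, the estimators of [10,17] have error bounds containing a Rademacher average, which can greatly exceed its Gaussian counterpart. Minimax rates for $\ell_p$ norms are studied in [1]. For Euclidean loss and star-shaped constraints, Gaussian rates are obtained in [20], including for known laws. The sample size there must be at least of the order of the largest local entropy, which is $q$ for sets with nonempty interior.

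Here we take the error law as known, and show that a polylogarithmic number of measurements suffices. Theorem 1 converts $O(\log^{11}(q/\epsilon))$ measurements into one Gaussian measurement, up to total variation $\epsilon$, uniformly over $\theta\in\mathbb R^q$. No density, symmetry, higher moment or independence among coordinates is assumed. Theorem 2 recovers the sharp Gaussian constant for all norms at once. To our knowledge, neither conclusion was known with a number of measurements polynomially smaller than $q$. The guarantees depend only on the first two moments but, unlike in [5], the estimator may use the whole law.

The proof starts from the fact that a transport map turns a smoothed error into a Gaussian vector. The error is not observed, so the map must be evaluated at a residual computed from a pilot estimate. We add *imaginary* Gaussian noise to a Gaussian pilot. The resulting evaluation error is a conformal martingale, and for mean-square estimation it costs no more than a little independent Gaussian noise. The converted measurements then carry more precision than the pilot that was spent on them, so the operation can be repeated.

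Section 2 states the problems and two preliminary lemmas. Section 3 proves the simulation theorem, and Section 4 treats the expected and at-risk error in general norms. Section 5 gives two examples and Section 6 concludes. Appendix A proves Lemma 1, and Appendix B states the transport and matrix concentration results that we use.

**Notation.** We write $|x|$ for the Euclidean norm, and $\|X\|$, $\|X\|_F$ for the operator and Frobenius norms of a matrix. The symbols $G,G'$ denote standard Gaussian vectors of the appropriate dimension, independent of the other variables. A standard complex Brownian motion is $W_t=B_t+iB_t'$, where $B,B'$ are independent standard real Brownian motions. Total variation distance, relative entropy and quadratic Wasserstein distance are $d_{\rm TV}$, $\mathrm{KL}$ and $d_2$. The letter $C$ denotes absolute constants, which may change between occurrences.

## 2. Problem setup and preliminaries

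Let
$$y_j=\theta+\delta_j,\qquad j=1,\dots,N,\tag{1}$$
where $\theta\in\mathbb R^q$ is unknown. The $\delta_j$ are i.i.d. with a known law $P$, which does not depend on $\theta$ and satisfies
$$\mathrm E\,\delta=0,\qquad \mathrm E\,\delta\delta^\top\preceq I.\tag{2}$$
Throughout, $\epsilon\in(0,1/4]$ and $\ell\doteq\log(q/\epsilon)$. Estimators and other maps of the data may be randomized and may depend on $P$, but not on $\theta$.

**Remark 1 (Scope of the model).** A general covariance is reduced to (2) by whitening on its range. Replicated regression corresponds to $\theta=Ax$. Replicated measurements of affinely perturbed data, as in [5], correspond to taking the nominal data as $\theta$. The quantity of interest is then a function of $\theta$. ◁

**Problem 1 (Gaussian simulation).** Using as few measurements as possible, construct a statistic $Z$ such that $d_{\rm TV}(Z,\mathcal N(\theta,I))\le\epsilon$ for every $\theta\in\mathbb R^q$.

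**Problem 2 (Expected and at-risk error).** Construct one estimator whose expected error and error at risk, in every norm, obey Gaussian bounds with variance close to $1/N$.

For a measurable function $f$ on $\mathbb R^m$ of at most linear growth, and for $\tau>0$, define
$$f_\tau(z)\doteq(2\pi\tau^2)^{-m/2}\int f(x)\,e^{-(z-x)^\top(z-x)/(2\tau^2)}\,dx,\qquad z\in\mathbb C^m.$$
This function is entire and equals $\mathrm E f(z+\tau G)$ for real $z$. For bounded $f$,
$$|f_\tau(z)|\le \sup|f|\cdot e^{|\operatorname{Im}z|^2/(2\tau^2)}.\tag{3}$$
The definition applies entrywise to vectors and matrices. If $f$ is Lipschitz and $C^1$, then $\nabla f_\tau=(\nabla f)_\tau$.

A continuous function on $\mathbb C^m$ is *plurisubharmonic* if it is subharmonic on every complex line. Any convex function of a holomorphic map has this property.

**Lemma 1.** *Let $x\in\mathbb R^m$, let $\tau>0$, and let $W$ be a standard complex Brownian motion in $\mathbb C^m$.*

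1. *For bounded measurable $f:\mathbb R^m\to\mathbb R$,*
$$\mathrm E\,|f_\tau(x+\tfrac\tau2W_1)|^2\le \mathrm E f(x+\tau G)^2 .$$

2. *Let $J:\mathbb R^m\to\mathbb R^{m,m}$ be measurable with $\|J\|\le L$. If $p\ge1$ is an integer and $0<\sigma\le\tau/(2\sqrt p)$, then*
$$\mathrm{Prob}\Big\{\sup_{t\le1}\|J_\tau(x+\sigma W_t)-J_\tau(x)\|>\frac{11L\sigma\sqrt p}{\tau}\Big\}\le me^{-2p}.$$

3. *Let $M_t=\int_0^t\Gamma_r\,d\tilde W_r\in\mathbb C^m$, where $\tilde W$ is a standard complex Brownian motion of any dimension and $\Gamma$ is a predictable complex matrix with $\|\Gamma_r\|\le s$. Let $\phi\ge0$ be continuous and plurisubharmonic, with $\phi(z)=O(e^{c|z|^2})$ for some $c<1/(2s^2)$. Then*
$$\mathrm E\,\phi(M_1)\le\mathrm E\,\phi(sW_1).\quad ◁$$

The proof is in Appendix A. These are variants of classical facts: the Segal–Bargmann isometry [2], holomorphic hypercontractivity [14], and the convex comparison of diffusions [13]. Adding imaginary noise to cancel a Gaussian measurement error is an idea from the errors-in-variables literature [22].

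**Lemma 2.** *Let $\xi\in\mathbb R^m$ have a finite second moment, let $w=\xi+bG$ with $b>0$, and let $v\ge b^2$ and $L\ge\sqrt v/b$. The Brenier map $\psi$ from the law of $w$ to $\mathcal N(0,vI)$ satisfies $0\prec\nabla\psi\preceq LI$, and*
$$v\,\mathrm E\,[\nabla\psi(w)^{-1}]=\mathrm E\,[w\,\psi(w)^\top],\tag{4}$$
$$\mathrm E\,\|\nabla\psi(w)-I\|_F^2\le 2L^2\,\mathrm{KL}\big(w\,\|\,\mathcal N(0,vI)\big).\tag{5}$$

**Proof.** The density of $w$ is smooth and positive, and the Hessian of its negative logarithm is at most $b^{-2}I$. By Theorem 3 in Appendix B, $\psi$ is a $C^1$ diffeomorphism with $0\prec\nabla\psi\preceq LI$.

Identity (4) is Gaussian integration by parts for $\psi^{-1}$. It is justified by smooth cutoffs and monotone convergence, since $\psi^{-1}$ is square integrable and has a positive definite Jacobian.

For (5) we follow the transport computation in [8]. The change of variables formula, the inequality $|w|^2-|\psi|^2\ge2\psi^\top(w-\psi)$, and (4) give
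$$\mathrm{KL}=\mathrm E\Big[\log\det\nabla\psi(w)+\frac{|w|^2-|\psi(w)|^2}{2v}\Big]\ge\mathrm E\sum_i\Big(\log\lambda_i+\frac1{\lambda_i}-1\Big),$$
where $\lambda_i\in(0,L]$ are the eigenvalues of $\nabla\psi(w)$. The summand vanishes at $1$ and has derivative $(\lambda-1)/\lambda^2$. It is therefore at least $(\lambda-1)^2/(2L^2)$. □

## 3. Simulation of a Gaussian measurement

In this section we solve Problem 1. Fix an integer $K\ge\log_2(2q)$, which will eventually be of order $\ell$, and set
$$a^2=\frac1{4K},\quad \tau=\frac1{24K},\quad b^2=a^2+\tau^2,\quad L^2=8K,\quad\Lambda=2^{14}K^3,\quad n=10^{12}K^9.\tag{6}$$
Put $u_k=1+kb^2$. Then $u_K+a^2\le2$.

### 3.1. Correcting an error law

Call a random vector $\xi$ *$(u,D)$-regular* if it has the law of $\xi^\circ+aG$, where $d_2(\xi^\circ,\mathcal N(0,uI))\le D$. Joint convexity of relative entropy gives, for every $s>0$,
$$\mathrm{KL}\big(\xi^\circ+sG\,\|\,\mathcal N(0,(u+s^2)I)\big)\le \frac{D^2}{2s^2}.\tag{7}$$
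By Pinsker's inequality, a $(u,D)$-regular vector therefore satisfies
$$d_{\rm TV}\big(\xi,\mathcal N(0,(u+a^2)I)\big)\le\sqrt K\,D.\tag{8}$$

The next lemma reduces $D$ by a correction that is an entire function of the error.

**Lemma 3.** *Let $\xi$ be $(u,D)$-regular, with $u+b^2\le2$. There is a $C^1$ map $h$ with $\|\nabla h\|\le L$ such that $H\doteq h_\tau$ satisfies*
$$\mathrm E|H(\xi)|^2\le D^2,\qquad \mathrm E\|\nabla H(\xi)\|_F^2\le32K^2D^2,\qquad \mathrm E|h(\xi+\tau G)-H(\xi)|^2\le \frac{D^2}{16}.\tag{9}$$
*Moreover, let $\Delta$ be square integrable and jointly distributed with $\xi$. Then $\xi-H(\xi)+\Delta+bG$ is $\big(u+b^2,\ D/4+(\mathrm E|\Delta|^2)^{1/2}\big)$-regular.* ◁

**Proof.** Let $w=\xi+\tau G$, which has the law of $\xi^\circ+bG$. Take $\psi$ from Lemma 2 with $v=u+b^2$, noting that $\sqrt v/b\le L$, and put $h(x)=x-\psi(x)$. Then $\|\nabla h\|\le L$.

Optimality of $\psi$ gives $\mathrm E|h(w)|^2\le D^2$. By (5) and (7),
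$$\mathrm E\|\nabla h(w)\|_F^2\le L^2D^2/a^2=32K^2D^2.$$
The first two bounds in (9) follow from Jensen's inequality. The third follows from the Gaussian Poincaré inequality applied conditionally on $\xi$, since $32K^2\tau^2\le1/16$.

For the last assertion, write the added noise as $\tau G+aG'$ and observe that
$$\xi-H(\xi)+\Delta+\tau G=\psi(w)+\big(h(w)-H(\xi)\big)+\Delta.\qquad□$$

Lemma 3 bounds the sensitivity of the correction only in Frobenius norm. To obtain operator norm control, we will project each measurement onto a random subspace. Write $\Pi_V$ for the orthogonal projector onto $V$.

**Lemma 4.** *For each subspace $V\subseteq\mathbb R^q$, let $S_V\succeq0$ satisfy $S_V=\Pi_VS_V\Pi_V$ and $\operatorname{Tr}S_V\le\dim V/(4\Lambda)$. There is a finitely supported distribution on subspaces such that*
$$\mathrm E\,\Pi_V\succeq\frac{I}{5K},\qquad \mathrm E\,S_V\preceq\frac I\Lambda.\quad ◁\tag{10}$$

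**Proof.** It suffices to show that the convex hull of the matrices $\Pi_V-\Lambda S_V$ meets the open convex set $\{X:X\succ I/(5K)\}$. Suppose it does not. Separation then gives $Q\succeq0$ with $\operatorname{Tr}Q=1$ and
$$\operatorname{Tr}Q(\Pi_V-\Lambda S_V)\le\frac1{5K}\quad\text{for all }V.$$

The eigenvalues of $Q$ that are at most $2^{-K}$ sum to at most $1/2$. Hence the eigenvalues in one of $K$ dyadic intervals $(\lambda/2,\lambda]$ sum to at least $1/(2K)$. Let $V$ be the corresponding spectral subspace. Then
$$\Lambda\operatorname{Tr}QS_V\le\tfrac14\lambda\dim V\le\tfrac12\operatorname{Tr}Q\Pi_V.$$
Thus $\operatorname{Tr}Q(\Pi_V-\Lambda S_V)\ge1/(4K)$, a contradiction. □

### 3.2. Comparison in mean square

An *experiment* is an observation whose law is indexed by $\theta$. We write $\mathcal P^N$ for (1), $\mathcal G(t)$ for the observation $\theta+G/\sqrt t$, and $\otimes$ for the combination of conditionally independent experiments.

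Write $\mathcal E\ge_\beta\mathcal F$ if, for every prior on $\theta$ and every measurable $f:\mathbb R^q\to[0,1]$, the minimum mean-square errors satisfy
$$\operatorname{mmse}(f(\theta)\mid\mathcal E)\le\operatorname{mmse}(f(\theta)\mid\mathcal F)+\beta.$$
This is an approximate version of the "less noisy" order on channels; see [18]. We use three elementary properties.

- The relation is transitive, with the errors adding.
- It holds whenever a randomized map takes $\mathcal E$ to within total variation $\beta$ of $\mathcal F$ for every $\theta$.
- It implies $\mathcal E\otimes\mathcal H\ge_\beta\mathcal F\otimes\mathcal H$. To see this, use the posterior given $\mathcal H$ as the prior.

The main step is that $n$ measurements double the precision of a Gaussian pilot.

**Proposition 1.** *For every $0<t\le\tau^{-2}$,*
$$\mathcal P^n\otimes\mathcal G(t)\ \ge_{\beta_0}\ \mathcal G(2t),\qquad\beta_0\doteq4Knq\,2^{-K}.\quad ◁$$

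**Proof.** Put $t_*=n/(40K)$, and multiply the parameter and all observations by $\kappa=\sqrt{t/t_*}$. The pilot now has precision $t_*$ and the measurement errors are $\kappa\delta_j$. By (6),
$$\kappa^2\le 23040\,K^3/n,\qquad\text{so that}\qquad 35K^2\kappa^2\le1/(4\Lambda).$$

*Step 1: a sequence of ideal experiments.* Fix a subspace $V$ and work within it. The vector
$$\xi_0^V=\kappa\Pi_V\delta+\sqrt{1+a^2}\,G$$
is $(u_0,\kappa\sqrt{\dim V})$-regular. Apply Lemma 3 repeatedly, with fresh Gaussian vectors, to define
$$\xi^V_{k+1}=\xi^V_k-H^V_k(\xi^V_k)+bG,\qquad 0\le k<K.$$
Then $\xi_k^V$ is $(u_k,4^{-k}\kappa\sqrt{\dim V})$-regular. Regard Jacobians on $V$ as $q\times q$ matrices that vanish on $V^\perp$, and set
$$S_V=\sum_{k<K}\mathrm E\big[\nabla H_k^V(\xi_k^V)^\top\nabla H_k^V(\xi_k^V)\big].$$
By (9), $\operatorname{Tr}S_V\le35K^2\kappa^2\dim V$, so Lemma 4 applies.

Draw $V_1,\dots,V_n$ independently from the resulting distribution, and write $\Pi_j=\Pi_{V_j}$. Let $\mathcal E_k$ be the experiment that reveals
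$$V_j\quad\text{and}\quad Y_j=\Pi_j\theta+\xi_j,\qquad j=1,\dots,n,$$
where, given the subspaces, the $\xi_j$ are independent with the laws of $\xi_k^{V_j}$. The experiment $\mathcal E_0$ can be generated exactly from the $n$ measurements.

By (8), $\mathcal E_K$ is within total variation $n\sqrt{Kq}\,4^{-K}$ of the same experiment with isotropic Gaussian errors of variance $u_K+a^2\le2$. By (10) and Theorem 4,
$$\sum_j\Pi_j\succeq\frac{n}{10K}I$$
except with probability $qe^{-n/(40K)}$. On this event, least squares in the Gaussian experiment has a centered Gaussian error with covariance at most $I/(2t_*)$. Adding independent Gaussian noise makes the covariance exactly $I/(2t_*)$. Consequently,
$$\mathcal E_K\ge_{\beta_0/2}\mathcal G(2t_*).\tag{11}$$

By sufficiency, $\mathcal G(t_*)$ is equivalent to $K$ independent pilots, each of variance $\sigma^2=K/t_*=40K^2/n$. In view of (11), it remains to prove
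$$\mathcal E_k\otimes\mathcal G(\sigma^{-2})\ \ge_{2nq2^{-K}}\ \mathcal E_{k+1},\qquad 0\le k<K.\tag{12}$$

*Step 2: evaluation at a complex residual.* Fix $k$ and write $H_j=H_k^{V_j}$. Add independent imaginary Gaussian noise of variance $\sigma^2$ to the pilot. The result can be written as
$$Z=\theta-\sigma W_1,$$
where the complex Brownian motion $W$ is independent of $\theta$, the $V_j$ and the $\xi_j$. Compute the statistics
$$U_j=Y_j-H_j(Y_j-\Pi_jZ).$$

We have $Y_j-\Pi_jZ=\xi_j+\sigma\Pi_jW_1$. Since $H_j$ is holomorphic, Itô's formula has no second-order term. Stacking the blocks gives $U=x-M_1$, where
$$x_j=\Pi_j\theta+\xi_j-H_j(\xi_j),\qquad M_1=\int_0^1\Gamma_r\,dW_r,$$
and the $j$-th block row of $\Gamma_r$ is $\sigma\nabla H_j(\xi_j+\sigma\Pi_jW_r)$.

The matrices $\nabla H_j(\xi_j)^\top\nabla H_j(\xi_j)$ are independent and have norm at most $L^2$. By (10), their mean is at most $I/\Lambda$. Theorem 4 shows that their sum has norm at most $6n/\Lambda$, except with probability $q2^{-K}$.

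Next, apply Lemma 1(2) conditionally to each block, with $p=K$. Its hypothesis $\sigma\le\tau/(2\sqrt K)$ follows from (6). Outside an event of total probability at most $2nq2^{-K}$, we obtain
$$\sup_{r\le1}\|\Gamma_r\|\le\sigma\sqrt{\frac{6n}\Lambda}+\frac{11L\sigma^2\sqrt{nK}}\tau\le\frac1{8\sqrt K}+\frac{3\cdot10^4K^4}{\sqrt n}\le\frac a2\le\frac b2.\tag{13}$$
Define $\tilde M_1$ by replacing $\Gamma_r$ with zero whenever $\|\Gamma_r\|>b/2$. On the event (13), $\tilde M_1=M_1$ almost surely.

*Step 3: transfer of an estimator.* Fix a prior and a function $f$ with values in $[0,1]$. Given the subspaces, the observation in $\mathcal E_{k+1}$ is $x+bG$. Let $g$, with values in $[0,1]$, be the Bayes estimator of $f(\theta)$ from this observation.

In the experiment on the left of (12), use the estimator $\operatorname{Re}g_b(U)$, clipped to $[0,1]$. Its squared error is always at most $1$. On the event (13), it is at most $\phi(\tilde M_1)$, where
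$$\phi(z)=|g_b(x-z)-f(\theta)|^2.$$

Condition on $\theta$, the $V_j$ and the $\xi_j$. The function $\phi$ is plurisubharmonic, and $\phi(z)\le e^{|z|^2/b^2}$ by (3). Apply Lemma 1(3), and then Lemma 1(1) to the function $g-f(\theta)$:
$$\mathrm E\,\phi(\tilde M_1)\le\mathrm E\,\phi\big(\tfrac b2(G+iG')\big)\le\mathrm E\big(g(x+bG)-f(\theta)\big)^2.$$
Averaging over the conditioning variables and adding the failure probability of (13) proves (12). □

To start the doubling, put $t_0=4^{-K}\tau^{-2}$. By convexity of relative entropy and Pinsker's inequality, $y_1+G/\sqrt{t_0}$ is within total variation $\sqrt{qt_0}/2=12K\sqrt q\,2^{-K}$ of $\mathcal G(t_0)$. Applying Proposition 1 a total of $2K$ times gives
$$\mathcal P^{N_1}\ge_\beta\mathcal G(\tau^{-2}),\qquad N_1\doteq1+2Kn,\qquad\beta\doteq9K^2nq\,2^{-K}.\tag{14}$$

### 3.3. Comparison in total variation

Relation (14) compares only mean-square errors. This is enough to estimate the corrections of Lemma 3, and so to carry them out on an actual measurement.

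**Theorem 1 (Gaussian simulation).** *There is an integer $N_0=N_0(q,\epsilon)\le C\log^{11}(q/\epsilon)$ with the following property. For every known law $P$ satisfying (2) and every $N\ge N_0$, there is a randomized statistic $Z$ of the measurements (1) such that*
$$\sup_{\theta\in\mathbb R^q}d_{\rm TV}\Big(Z,\ \mathcal N\big(\theta,\lfloor N/N_0\rfloor^{-1}I\big)\Big)\le\epsilon.\quad ◁$$

**Proof.** Take $K=\lceil C\ell\rceil$ with $C$ sufficiently large. In particular, $\beta\le1$. Put $R=\beta^{-1/4}$.

We construct $(u_k,D_k)$-regular errors $\xi_k$ whose laws do not depend on $\theta$. One measurement yields $\theta+\xi_0$, with $\xi_0=\delta+\sqrt{1+a^2}\,G$ and $D_0=\sqrt q$.

Suppose that $Y=\theta+\xi_k$ is available. Take $h,H$ from Lemma 3 for $\xi_k$, and let $F$ be $H(\xi_k)$ with each coordinate clipped to $[-R,R]$. From $N_1$ fresh measurements form the differences
$$y_j-Y=-\xi_k+\delta_j.$$
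They constitute the experiment $\mathcal P^{N_1}$ with parameter $-\xi_k$, whose prior is known. Let $\hat F$ be the conditional mean of $F$ given these differences.

Apply (14) to each rescaled coordinate of $F$. The Gaussian experiment is equivalent to observing $\xi_k+\tau G$, and there we may use the clipped vector $h(\xi_k+\tau G)$ as an estimator. By (9),
$$\mathrm E|F-\hat F|^2\le D_k^2/16+4qR^2\beta.$$

Output $Y-\hat F+bG$, and define
$$\xi_{k+1}=\xi_k-H(\xi_k)+(F-\hat F)+bG.$$
The output equals $\theta+\xi_{k+1}$ unless $F\ne H(\xi_k)$. By (9), that event has probability at most $D_k^2/R^2$. By Lemma 3, we may take
$$D_{k+1}=D_k/2+2\sqrt q\,\beta^{1/4}.$$
It follows that $D_k\le\sqrt q\,(2^{-k}+4\beta^{1/4})\le5\sqrt q$.

Compose the $K$ maps and use (8). After adding Gaussian noise to bring the variance to $2$, we obtain a statistic of $1+KN_1$ measurements whose distance from $\mathcal N(\theta,2I)$ is at most
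$$25Kq\sqrt\beta+\sqrt{Kq}\,(2^{-K}+4\beta^{1/4}).$$
Since $\beta=9\cdot10^{12}K^{11}q\,2^{-K}$, this is at most $\epsilon$ for our choice of $K$.

Finally, put $N_0=2(1+KN_1)$. Form $1+KN_1$ disjoint blocks of $m=2\lfloor N/N_0\rfloor$ measurements. Their means, multiplied by $\sqrt m$, satisfy (1)–(2) with parameter $\sqrt m\,\theta$ and a known error law. Apply the construction to them and divide the output by $\sqrt m$. □

Applying a Gaussian decision rule to $Z$ gives the following consequence.

**Corollary 1 (Transfer of Gaussian guarantees).** *Under the assumptions of Theorem 1, let $\Theta\subseteq\mathbb R^q$ be arbitrary. For every decision rule based on $\lfloor N/N_0\rfloor$ measurements with standard Gaussian errors, there is a rule based on (1) whose law is within total variation $\epsilon$ of it for every $\theta\in\Theta$. In particular:*

1. *The expectation of every loss with values in $[0,1]$ increases by at most $\epsilon$.*
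2. *For any loss, a level guaranteed with risk $\alpha$ in the Gaussian model is guaranteed with risk $\alpha+\epsilon$ in (1).* ◁

## 4. Expected and at-risk error in every norm

We now solve Problem 2. A small fraction of the measurements supplies a Gaussian pilot through Theorem 1. One correction using the remaining measurements removes the polylogarithmic loss in variance for convex criteria.

**Theorem 2 (Sharp convex comparison).** *Let $P$ be a known law satisfying (2), let $\eta\in(0,1]$, and let $N\ge C\eta^{-6}\log^{23}(q/\epsilon)$. There are a randomized estimator $\hat\theta$ and a random vector $X$ such that $d_{\rm TV}(\hat\theta-\theta,X)\le\epsilon$ for every $\theta$, and*
$$\mathrm E\,\varphi(X)\le\mathrm E\,\varphi\Big(\sqrt{\tfrac{1+\eta}N}\;G\Big)\tag{15}$$
*for every convex $\varphi:\mathbb R^q\to[0,\infty)$.* ◁

**Proof.** The parameters in (6) are no longer needed, and we set
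$$\tau^2=\eta/8,\quad v=1+\tau^2,\quad L=\sqrt v/\tau,\quad n=N-\lfloor\eta N/4\rfloor,\quad p=\lceil\log(Nq/\epsilon)\rceil.$$

Apply Theorem 1, with tolerance $\epsilon/2$, to the last $N-n$ measurements. At a cost of $\epsilon/2$ in total variation, we may treat its output as an exactly Gaussian pilot of variance $\sigma^2\le C\ell^{11}/(\eta N)$. Adding imaginary noise gives $Z=\theta-\sigma W_1$, with $W$ independent of $\delta_1,\dots,\delta_n$.

Let $\psi$ be the Brenier map from $w=\delta+\tau G$ to $\mathcal N(0,vI)$, and put $A=\mathrm E\nabla\psi(w)$. By (4) and the Cauchy–Schwarz inequality, $\mathrm E[\nabla\psi(w)^{-1}]\preceq I$. Operator convexity of the inverse then gives $A\succeq I$. This is a multivariate form of the Chernoff–Savage bound for normal scores [6].

Define $\Psi=A^{-1}\psi_\tau$ and
$$\hat\theta=\operatorname{Re}\Big[Z+\frac1n\sum_{j=1}^n\Psi(y_j-Z)\Big].$$
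By Itô's formula, $\hat\theta-\theta=\bar\Psi+\operatorname{Re}\int_0^1\Gamma_t\,dW_t$, where
$$\bar\Psi=\frac1n\sum_j\Psi(\delta_j),\qquad\Gamma_t=\sigma A^{-1}\Big[\frac1n\sum_j\nabla\psi_\tau(\delta_j+\sigma W_t)-A\Big].$$

The assumption on $N$ implies $N\ge C\ell^{22}\eta^{-5}p$, with as large a constant as required. In particular, $\sigma\le\tau/(2\sqrt p)$. The matrices $\nabla\psi_\tau(\delta_j)$ lie between $0$ and $LI$ and have mean $A$. Theorem 4 and Lemma 1(2) therefore give
$$\sup_{t\le1}\|\Gamma_t\|\le\sigma L\sqrt p\Big(\frac4{\sqrt n}+\frac{11\sigma}\tau\Big)\le\frac{C\ell^{11}\sqrt p}{\eta^2N}\le\frac\tau{\sqrt n},$$
except with probability $(n+2)qe^{-2p}\le\epsilon/2$.

Define $X$ by replacing $\Gamma_t$ with zero, in the expression for $\hat\theta-\theta$, whenever its norm exceeds $\tau/\sqrt n$. The total variation assertion follows.

By monotone approximation, it suffices to prove (15) for Lipschitz $\varphi$. Conditionally on the $\delta_j$, the function $z\mapsto\varphi(\bar\Psi+\operatorname{Re}z)$ is plurisubharmonic. Lemma 1(3) gives
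$$\mathrm E\,\varphi(X)\le\mathrm E\,\varphi\big(\bar\Psi+\tau G/\sqrt n\big).$$

Let $G_1,\dots,G_n$ be further independent standard Gaussian vectors. Then $\bar\Psi$ is the conditional mean, given the $\delta_j$, of $n^{-1}\sum_jA^{-1}\psi(\delta_j+\tau G_j)$. The latter vector is centered Gaussian with covariance $vA^{-2}/n\preceq vI/n$. Jensen's inequality now proves (15), since $(v+\tau^2)/n\le(1+\eta)/N$. □

Recall that $\mathrm{CVaR}_\alpha(U)=\inf_c\{c+\alpha^{-1}\mathrm E(U-c)_+\}$ is an upper bound on the value at risk of $U$ at level $\alpha$ [21].

**Corollary 2 (Expected error and error at risk).** *Let $P$ be a known law satisfying (2), and let $\eta\in(0,1]$.*

1. *If $N\ge C\eta^{-6}\log^{23}(q/\epsilon)$, the estimator of Theorem 2 satisfies, for every $\theta$, every seminorm $\nu$ and every $\alpha\in(0,1)$,*
$$\mathrm{Prob}\Big\{\nu(\hat\theta-\theta)>\sqrt{\tfrac{1+\eta}N}\;\mathrm{CVaR}_\alpha(\nu(G))\Big\}\le\alpha+\epsilon.$$

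2. *If $N\ge C\eta^{-6}\log^{23}(2q/\eta)$, there is one estimator $\tilde\theta$ such that, for every seminorm $\nu$,*
$$\sup_\theta\mathrm E\,\nu(\tilde\theta-\theta)\le(1+\eta)\,\frac{\mathrm E\,\nu(G)}{\sqrt N}.\quad ◁$$

**Proof.** For the first assertion, apply (15) to $\varphi(x)=(\nu(x)-c)_+$.

For the second, take $R=12q/\eta$ and $\epsilon=R^{-2}$. Let $\bar y=\theta+\bar\delta$ be the sample mean. Set $\tilde\theta=\hat\theta$ if $|\hat\theta-\bar y|\le R/\sqrt N$, and $\tilde\theta=\bar y$ otherwise.

Couple $X$ with the data so that $\mathcal B_0=\{\hat\theta-\theta\ne X\}$ has probability at most $\epsilon$. Let
$$\mathcal B=\mathcal B_0\cup\{|X|+|\bar\delta|>R/\sqrt N\}.$$
Since $\mathrm E|X|^2\le2q/N$ and $\mathrm E|\bar\delta|^2\le q/N$, we have $\mathrm{Prob}(\mathcal B)\le7q/R^2$.

Put $s=\max_{|x|=1}\nu(x)$. The seminorm dominates a linear functional of Euclidean norm $s$, so $s\le\sqrt{\pi/2}\,\mathrm E\nu(G)$. Pointwise,
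$$\nu(\tilde\theta-\theta)\le\nu(X)+s|\bar\delta|\,\mathbf 1_{\mathcal B}+sRN^{-1/2}\mathbf 1_{\mathcal B_0}.$$
The first term has mean at most $(1+\eta/2)\mathrm E\nu(G)/\sqrt N$. The other two have total mean at most
$$\frac{s(\sqrt7\,q+1)}{R\sqrt N}\le\frac{s\eta}{3\sqrt N}\le\frac{\eta\,\mathrm E\nu(G)}{2\sqrt N}.\qquad□$$

**Remark 2.** For Gaussian errors the sample mean is minimax, with expected error $\mathrm E\nu(G)/\sqrt N$. Under the condition of Corollary 2(2), every seminorm therefore satisfies
$$\frac{\mathrm E\nu(G)}{\sqrt N}\le\sup_P\ \inf_{\hat\theta}\ \sup_\theta\ \mathrm E\,\nu(\hat\theta-\theta)\le(1+\eta)\frac{\mathrm E\nu(G)}{\sqrt N},$$
where $P$ ranges over (2). The order of the first two operations expresses that $P$ is known. ◁

## 5. Examples

### 5.1. Averaging needs nearly linearly many measurements

Let $\delta$ be uniform on the $2q$ vectors $\pm\sqrt q\,e_i$. This law has zero mean and identity covariance. For odd $N$ the sum of the errors cannot vanish, so
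$$\|\bar y-\theta\|_\infty\ge\sqrt q/N.$$
The Gaussian expected error is at most $\sqrt{2\log(2q)/N}$. Matching it within a constant factor by averaging thus requires $N$ of order at least $q/\log(2q)$.

### 5.2. A nearly logarithmic number of measurements is necessary

**Proposition 2.** *For every $q$ and $\epsilon\in(0,1/4]$, there is a law satisfying (2) for which any solution of Problem 1 requires*
$$N\ge\frac{\ell-\log8}{\log(16\ell)}.\quad ◁$$

**Proof.** Put $R^2=8\ell$. Let the coordinates of $\delta$ be independent, equal to each of $\pm R$ with probability $1/(2R^2)$, and zero otherwise. Let $\theta$ be uniform on $\{0,R\}^q$.

Rounding an observation with law $\mathcal N(\theta,I)$ recovers $\theta$ except with probability $qe^{-R^2/8}=\epsilon$. A solution of Problem 1 therefore recovers $\theta$ with probability at least $1-2\epsilon\ge e^{-4\epsilon}$.

Under either value of $\theta_i$, all $N$ measurements of that coordinate equal zero with probability at least $(16\ell)^{-N}$. Each coordinate thus has Bayes error at least $\frac12(16\ell)^{-N}$. By independence, the probability of exact recovery is at most $\exp(-\frac q2(16\ell)^{-N})$. Comparing the two bounds gives $(16\ell)^N\ge q/(8\epsilon)$. □

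## 6. Conclusions

For i.i.d. additive errors with a known law, a covariance bound suffices to simulate a Gaussian measurement from polylogarithmically many measurements, uniformly over the parameter. Gaussian guarantees for bounded losses and for errors at risk then transfer under arbitrary constraints. With a larger polylogarithmic sample size, one estimator attains the Gaussian expected error in every norm, up to a factor close to one.

Several questions remain. The exponents 11 and 23 have not been optimized, and the first is far from the lower bound of Proposition 2. We do not know whether simulation in total variation can achieve variance $(1+o(1))/N$ at polylogarithmic sample sizes. The constructions use transport maps and conditional expectations determined by $P$, so they provide neither an efficient algorithm nor a guarantee for an unknown error law.

## Appendix A. Proof of Lemma 1

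*An identity.* Let $s=\tau/(2\sqrt p)$. Let $G_1,\dots,G_p,G_1',\dots,G_p'$ be jointly Gaussian standard vectors, independent within each of the two groups, with
$$\mathrm E\,G_jG_k'^\top=\frac{I}{2p}\qquad\text{for all }j,k.$$
They exist because the joint covariance has smallest eigenvalue $1/2$. We claim that, for bounded measurable functions $f^j,g^j$,
$$\mathrm E\prod_{j=1}^pf^j_\tau(x+sW_1)\,g^j_\tau(x+s\overline{W_1})=\mathrm E\prod_{j=1}^pf^j(x+\tau G_j)\,g^j(x+\tau G_j').\tag{16}$$

For fixed $W_1$, the product of the $2p$ smoothing kernels has $L^1$ norm $\exp(|\operatorname{Im}W_1|^2/4)$, which has finite expectation. Both sides of (16) thus integrate the tensor product of the functions against finite complex measures. It suffices to compare the Fourier transforms of these measures.

Take $x=0$, $f^j(y)=e^{i\alpha_j^\top y}$ and $g^j(y)=e^{i\gamma_j^\top y}$. Since $\mathrm EW_1W_1^\top=0$ and $\mathrm EW_1\overline{W_1}^\top=2I$, both sides equal
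$$\exp\Big(-\frac{\tau^2}2\sum_j\big(|\alpha_j|^2+|\gamma_j|^2\big)-\frac{\tau^2}{2p}\sum_{j,k}\alpha_j^\top\gamma_k\Big).$$
This proves (16).

*Part 1.* For real $f$, we have $\overline{f_\tau(z)}=f_\tau(\bar z)$. Use (16) with $p=1$ and $f^1=g^1=f$, and then apply the Cauchy–Schwarz inequality.

*Part 2.* Put
$$F(z)=J_\tau(x+z)-J_\tau(x),\qquad\phi(z)=\operatorname{Tr}\big[(F(z)F(z)^*)^p\big].$$
Expand the trace and apply (16) to the entries of the real matrix function $J-J_\tau(x)$. The result is the expected trace of a product of $2p$ matrices, each of norm at most $2L$. Hence
$$\mathrm E\,\phi(sW_1)\le m(2L)^{2p}.$$

Since $F(0)=0$, the map $\lambda\mapsto F(\lambda z)/\lambda$ is entire. Therefore $\phi(\lambda z)/|\lambda|^{2p}$ extends to a subharmonic function of $\lambda$, and its circular means increase with the radius. The law of $W_1$ is invariant under multiplication by complex numbers of modulus one. It follows that
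$$\mathrm E\,\phi(\sigma W_1)\le m(2L\sigma/s)^{2p}.$$

The same invariance of the increments, together with plurisubharmonicity, shows that $\phi(\sigma W_t)$ is a nonnegative submartingale on $[0,1]$. Since $\|F\|^{2p}\le\phi$, Doob's inequality gives
$$\mathrm{Prob}\Big\{\sup_{t\le1}\|F(\sigma W_t)\|>2eL\sigma/s\Big\}\le me^{-2p}.$$
The assertion follows from $4e<11$.

*Part 3.* Define $u(t,z)=\mathrm E\,\phi(z+s\sqrt{1-t}\,W_1)$. The growth assumption makes $u$ finite and continuous on $[0,1]\times\mathbb C^m$, and smooth for $t<1$.

The function $u$ is plurisubharmonic in $z$, so its complex Hessian $(u_{j\bar k})$ is positive semidefinite. Moreover, $\partial_tu=-2s^2\sum_ju_{j\bar j}$. By Itô's formula, the drift of $u(t,M_t)$ is
$$2\sum_{j,k}u_{j\bar k}\,(\Gamma_t\Gamma_t^*-s^2I)_{jk}\le0.$$
Thus $u(t,M_t)$ is a nonnegative local supermartingale on $[0,1)$, and hence a supermartingale. Fatou's lemma, as $t\uparrow1$, gives
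$$\mathrm E\,\phi(M_1)\le u(0,0)=\mathrm E\,\phi(sW_1).\qquad□$$

## Appendix B. Transport and matrix concentration theorems

**Theorem 3 (Brenier map; [3,4,7,9]).** *Let $\mu$ be a probability measure on $\mathbb R^m$ with finite second moment and smooth positive density $e^{-U}$. The optimal transport from $\mu$ to $\mathcal N(0,vI)$ for the quadratic cost is given by the gradient $\psi$ of a convex function. The map $\psi$ is a $C^1$ diffeomorphism of $\mathbb R^m$. If $\nabla^2U\preceq b^{-2}I$, then $\nabla\psi\preceq(\sqrt v/b)I$.* ◁

**Theorem 4 (Matrix Chernoff and Hoeffding bounds; [23]).** *Let $X_1,\dots,X_n$ be independent symmetric $q\times q$ matrices with $0\preceq X_j\preceq RI$, and let $S=\sum_jX_j$.*

1. *If $\mathrm ES\succeq\mu I$ with $\mu>0$, then $\mathrm{Prob}\{\lambda_{\min}(S)\le\mu/2\}\le qe^{-\mu/(8R)}$.*
2. *If $\mathrm ES\preceq\mu I$ with $\mu>0$, then $\mathrm{Prob}\{\|S\|\ge6\mu\}\le q\,2^{-6\mu/R}$.*
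3. *For $t>0$, $\mathrm{Prob}\{\|S-\mathrm ES\|\ge t\}\le2qe^{-t^2/(8nR^2)}$.* ◁
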